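# Sharp Randomized Lower Bounds for Strongly Monotone Equations and the Optimality of the Hestenes-Stiefel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract :** We ask whether a randomized method can beat the classical convergence rates for monotone equations in moderate dimension. For linear equations with condition number $\kappa$, we show that the two methods of Hestenes and Stiefel are asymptotically optimal. Reaching a small relative residual $\varepsilon$ takes $(\frac12+o(1))\sqrt\kappa\log(1/\varepsilon)$ products in the symmetric positive definite case. It takes $(1+o(1))\kappa\log(1/\varepsilon)$ products in the strongly monotone case when transposes are allowed. Both statements hold for large $\kappa$ as soon as the dimension $n$ is large compared with the count itself. In every dimension, the complexity has the order of the smaller of this count and $n$. For nonlinear equations in fixed dimension, we determine the best possible R-linear rate up to a factor $O(\log n)$ in the exponent. For contractions this bound is asymptotically sharp when $n\gg\kappa\log\kappa$. We also show that the order $\varepsilon^{-2}$ of the projection method for convex constrained equations is optimal once $n$ has order $\varepsilon^{-2}$.

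**Keywords :** conjugate gradient method; monotone equations; randomized methods; lower complexity bounds
**2010 Mathematics Subject Classification :** 90C56; 90C60; 65F10; 65H10

# 1 Introduction

The conjugate gradient (CG) method of Hestenes and Stiefel [7] is the model for many derivative-free algorithms for large systems of equations. Let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous and monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. Let $\Omega$ be a closed convex set. The problem is to find $x^*\in\Omega$ with
$$F(x^*)=0. \tag{1.1}$$
Xiao and Zhu [19], Liu and Li [10] and Awwal et al. [1] solve (1.1) by combining CG directions with the projection technique of [15]. The choice of direction in [1] rests on the reputation of the Hestenes-Stiefel method for efficiency. This raises the question of how much any other choice could gain.

For deterministic methods in high dimension the answer is classical. Nemirovsky [11] proved that Krylov methods are optimal for linear equations while the number of steps is below about $n/2$. Exact nonlinear bounds were obtained by Drori and Taylor [5] and by Park and Ryu [13]; see also [9]. These proofs adapt the problem to the queries of the method, so they do not cover randomized methods.

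Randomized lower bounds for nonquadratic minimization in very high dimension appear in [18]. Linear problems are harder to treat, and were studied by Simchowitz [14] and Braverman et al. [2]. The strongest results we know are due to Dereziński, Epperly and Meyer [4], who built on Chewi et al. [3]. They obtained the lower bounds $\frac{1-o(1)}4\sqrt\kappa\log(1/\varepsilon)$ for symmetric positive definite systems and $\frac{1-o(1)}4\kappa\log(1/\varepsilon)$ for general systems with transposes allowed. These fall short of CG and of CG on the normal equations by factors of 2 and 4. Moreover, the technique of [4] gives no bound when $n\lesssim\kappa^6$, a range which its authors leave as a question.

In this paper we close both gaps and treat every dimension. The leading constants are sharp whenever the number of products is $o(n)$ and $\varepsilon\to0$. For linear contractions without transposes, we obtain the exact geometric rate up to step $n-3$. We then extend the bounds to nonlinear equations in fixed dimension and to convex constraints.

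The test problems are built from a random unitary matrix. Its unobserved part stays uniformly distributed. This classical fact was used in [4] for methods without transposes, and a Wishart analogue was used in [2]. What we add is a determinant inequality which shows that queries outside the Krylov space cannot store enough progress to be worth making.

Section 2 describes the test problems and Section 3 proves the lower bounds. Section 4 compares them with known methods. The norm $\|\cdot\|$ is Euclidean or spectral, and logarithms are natural.

# 2 Proposed Test Problems

We use the following model.

**Assumption (Ai)** A method starts at $x_0=0$ and receives $F(x_0)$. It then queries $F$ at $x_1,x_2,\dots\in\mathbb R^n$. Each point is a measurable function of the earlier answers and of a random seed independent of $F$. The returned point counts as a query.

**Assumption (Aii)** When $F(x)=Ax-b$, a *two-sided* method also receives $A^Tx_j$ at no cost. Without this extra information the method is *derivative-free*.

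For $\kappa>1$ we consider three classes $\mathcal A_\sigma$ of real $n\times n$ matrices, each with a rate $\rho_\sigma$.

| $\sigma$ | Class $\mathcal A_\sigma$ | $\rho_\sigma$ |
|---|---|---|
| $1$ | symmetric positive definite, condition number at most $\kappa$ | $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ |
| $-1$ | $\langle Ax,x\rangle\ge\mu\lVert x\rVert^2$ and $\lVert A\rVert\le\kappa\mu$ for some $\mu>0$ | $\sqrt{\frac{\kappa-1}{\kappa+1}}$ |
| $0$ | $\lVert I-A\rVert\le\frac{\kappa-1}{\kappa+1}$ | $\frac{\kappa-1}{\kappa+1}$ |

Let $N=\lfloor n/2\rfloor$ and identify $\mathbb R^{2N}$ with $\mathbb C^N$. For $\rho\in(0,1)$ and a unitary matrix $U$, put $\lambda=\log(1/\rho)$ and
$$A=(I-\rho U)(I-\sigma\rho U^*)=(1+\sigma\rho^2)I-\rho U-\sigma\rho U^*. \tag{2.1}$$
Given an integer $0\le\ell<N$, we draw $U$ uniformly (from Haar measure) subject to $Ue_i=e_{i+1}$ for $1\le i\le\ell$. The right-hand side is
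$$b=\sum_{i=1}^{\ell+1}\rho^{\ell+1-i}e_i. \tag{2.2}$$
If $n$ is odd, we append the equation $(1+\sigma\rho^2)t=0$ in the last real variable $t$. This cannot decrease a residual, and we omit it below.

We answer queries by the following procedure. It maintains the known part $V$ of $U$, which is a partial isometry. Write $\mathcal D=\ker V$ and $\mathcal R=\ker V^*$, and let $P_{\mathcal D}$ and $P_{\mathcal R}$ be the orthogonal projections onto these spaces.

**Algorithm 1 (Oracle)**

**Step 0.** Set $V=\sum_{i=1}^{\ell}e_{i+1}e_i^*$ and $j=1$.
**Step 1.** Receive the query $x_j$.
**Step 2.** (Forward step.) Choose a unit vector $v\in\mathcal D$ whose span contains $P_{\mathcal D}x_j$. Reveal $w=Uv$ and set $V:=V+wv^*$.
**Step 3.** (Backward step.) Choose a unit vector $w\in\mathcal R$ whose span contains $P_{\mathcal R}x_j$. Reveal $v=U^*w$ and set $V:=V+wv^*$.
**Step 4.** Compute $Ax_j$ and $A^Tx_j$ from $Ux_j=Vx_j$ and $U^*x_j=V^*x_j$. Set $j:=j+1$ and go to Step 1.

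We measure progress by
$$S=(I-\rho V)^{-1},\qquad \beta=P_{\mathcal D}Sb,\qquad C=\rho P_{\mathcal D}S|_{\mathcal R}:\mathcal R\to\mathcal D. \tag{2.3}$$

**Remark (Ri)** If $\rho=\rho_\sigma$, then $A\in\mathcal A_\sigma$. For $\sigma=1$ the spectrum lies in $[(1-\rho)^2,(1+\rho)^2]$. For $\sigma=-1$ the symmetric part is $(1-\rho^2)I$ and $\|A\|\le1+\rho^2$. The case $\sigma=0$ is clear.

**Remark (Rii)** Given the seed and all earlier steps, $U'=U-V$ is a uniformly distributed isometry from $\mathcal D$ onto $\mathcal R$. This follows by induction from the invariance of Haar measure. Thus $w$ is uniform on the unit sphere of $\mathcal R$ in a forward step, and $v$ is uniform on that of $\mathcal D$ in a backward step.

**Remark (Riii)** As a function of $\rho$, the matrix $C$ is a version of the characteristic function of a contraction [16]. The update (2.4) below is a step of the Schur algorithm. We need no result from that theory.

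**Lemma 2.1.** *The following hold over the real or the complex field.*

*(a) $\|C\|\le\rho$.*

*(b) If $y\perp\mathcal D$, then $\|b-(I-\rho U)y\|\ge\sqrt{1-\rho^2}\,\|\beta\|$.*

*(c) Let $\gamma=v^*Cw$, and let $P$ project $\mathcal D$ onto $\mathcal D\cap v^\perp$. Replacing $V$ by $V+wv^*$ changes $\beta$ and $C$ into*
$$\beta'=P\beta+\frac{v^*\beta}{1-\gamma}PCw,\qquad C'=P\Big(C+\frac{Cwv^*C}{1-\gamma}\Big)\Big|_{\mathcal R\cap w^\perp}. \tag{2.4}$$
*In orthonormal bases beginning with $v$ and $w$, let $C_{22}$ be $C$ without its first row and column. Then*
$$(1-\gamma)\det C'=\det C_{22}-\det C. \tag{2.5}$$

*Proof.* If $z=Sr$, then $z=r+\rho Vz$ and $\|P_{\mathcal D}z\|^2=\|z\|^2-\|Vz\|^2$. For $r\in\mathcal R$ we have $r\perp Vz$, so $\|P_{\mathcal D}z\|\le\|r\|$. This proves (a). For arbitrary $r$,
$$\|P_{\mathcal D}z\|^2\le\max_{t\ge0}\big[(\|r\|+\rho t)^2-t^2\big]=\frac{\|r\|^2}{1-\rho^2}.$$
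In (b) we have $Uy=Vy$. Hence $r=b-(I-\rho U)y$ satisfies $P_{\mathcal D}Sr=\beta$, and (b) follows.

The Sherman-Morrison formula gives $S'=S+\rho Swv^*S/(1-\gamma)$, and hence (2.4). Thus $C'$ is the Schur complement of the first entry of $C-vw^*$, which gives (2.5). □

# 3 Complexity Analysis

We first bound the effect of one step. Put
$$m=\dim\mathcal D,\qquad \Delta=-\log|\det(C/\rho)|\ge0.$$
The number $\Delta$ measures how much earlier queries can speed up later ones.

**Lemma 3.1.** *Suppose that $m\ge3$, $\beta\ne0$ and $\Delta<\infty$ before a step of Algorithm 1. Conditionally on the past, $\mathbb E\Delta'\le\Delta+\lambda$, and there are numbers $D$ and $\nu$ with*
$$\mathbb E\|\beta'\|^2\le D,\qquad \mathbb E\log\|\beta'\|^2\ge\log D-\nu. \tag{3.1}$$
*In a forward step $D\ge\rho^2\|\beta\|^2$ and $\nu=2(1+\Delta)/(m-2)$. In a backward step $D=\|\beta\|^2$ and $\nu=1/(m-1)$.*

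*Proof.* In either kind of step, the law of $wv^*$ is unchanged when it is multiplied by $\zeta$ with $|\zeta|=1$. We may therefore average over $\zeta$ first. Formulas (2.4) and (2.5) become
$$\beta'(\zeta)=P\beta+\frac{\zeta\,v^*\beta}{1-\zeta\gamma}PCw,\qquad \det C'(\zeta)=\frac{\det C_{22}-\zeta\det C}{1-\zeta\gamma}.$$
Since $|\gamma|<1$, Jensen's formula shows that the circle mean of $\log|\det C'(\zeta)|$ is at least $\log|\det C|$. The dimension drops by one, so $\mathbb E\Delta'\le\Delta+\lambda$.

Put $p=\|P\beta\|$ and $s=|v^*\beta|$. Since $\|PCw\|^2\le\rho^2-|\gamma|^2$, the circle mean of $\|\beta'(\zeta)\|^2$ is
$$p^2+s^2\frac{\|PCw\|^2}{1-|\gamma|^2}\le p^2+\rho^2s^2\le\|\beta\|^2. \tag{3.2}$$
We also use the fact that $\log\|h\|$ is subharmonic for every holomorphic vector function $h$.

In a backward step, the circle mean of $\log\|\beta'(\zeta)\|^2$ is therefore at least $\log p^2$. The variable $p^2/\|\beta\|^2$ has the law $\mathrm{Beta}(m-1,1)$, so its expected logarithm is $-1/(m-1)$. This proves (3.1).

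In a forward step, take $D=p^2+\rho^2s^2$, which is known before $w$ is drawn. Choose a unit vector $u\in\mathcal D\cap v^\perp$ with $P\beta=pu$. Let $Q$ project $\mathcal D$ onto the orthogonal complement of $u$ and $v$. Then $\|\beta'(\zeta)\|=\|h(\zeta)\|$ on the unit circle, where
$$h(\zeta)=\Big(p+\frac{\zeta\,(v^*\beta)(u^*Cw)}{1-\zeta\gamma},\ \frac{s\|QCw\|}{1-\zeta\gamma}\Big).$$
Hence the circle mean of $\log\|\beta'(\zeta)\|^2$ is at least
$$\log\big(p^2+s^2\|QCw\|^2\big)\ge\log D+\log\big(\|QCw\|^2/\rho^2\big).$$

Let $\tau_1,\dots,\tau_{m-2}$ be the nonzero singular values of $QC/\rho$. By interlacing and Lemma 2.1(a), their product is at least $e^{-\Delta}$. In a basis of right singular vectors, $\|QCw\|^2/\rho^2=\sum_{i\le m-2}\tau_i^2|w_i|^2$. The variable $Y=\sum_{i\le m-2}|w_i|^2$ has the law $\mathrm{Beta}(m-2,2)$, and each weight $|w_i|^2/Y$ has mean $1/(m-2)$. Concavity of the logarithm gives
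$$\mathbb E\log\frac{\|QCw\|^2}{\rho^2}\ge\mathbb E\log Y-\frac{2\Delta}{m-2}=-\frac1{m-1}-\frac{1+2\Delta}{m-2}\ge-\nu. \qquad\square$$

**Lemma 3.2.** *Let $J=\ell+2k\le N-2$ and*
$$\eta=\frac{k(3+2J\lambda)}{N-J-1}.$$
*Apply any two-sided method to (2.1)-(2.2), and let $\beta_k$ be the value of $\beta$ after $k$ queries. Then*
$$\mathbb E\log\|\beta_k\|^2\ge\log\|\beta_0\|^2-2k\lambda-\eta. \tag{3.3}$$
*Moreover, for every $\theta\in(0,1)$,*
$$\mathbb P\Big(\min_{j\le k}\|F(x_j)\|\le\theta\sqrt{1-\rho^{2\ell+2}}\,\rho^k\|b\|\Big)\le\frac{\eta}{\theta^2-1-\log\theta^2}. \tag{3.4}$$

*Proof.* Initially $Ce_1=\rho^{\ell+1}e_{\ell+1}$ and $Ce_i=\rho e_i$ for $i\ge\ell+2$. Thus $\Delta=\ell\lambda$. Also $\beta_0=\|b\|^2e_{\ell+1}$, so
$$\sqrt{1-\rho^2}\,\|\beta_0\|=\sqrt{1-\rho^{2\ell+2}}\,\|b\|. \tag{3.5}$$
By Lemma 3.1 and induction, before each of the $2k$ steps we have $\mathbb E\Delta\le J\lambda$ and, almost surely, $\beta\ne0$. We also have $m\ge N-J+1$.

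Let $\Pi$ be the product of the $2k$ ratios $\|\beta'\|^2/D$. Lemma 3.1 gives
$$\|\beta_k\|^2\ge\rho^{2k}\|\beta_0\|^2\,\Pi,\qquad \mathbb E\Pi\le1,\qquad \mathbb E\log\Pi\ge-\eta.$$
This proves (3.3), and it shows that $\mathbb E(\Pi-1-\log\Pi)\le\eta$. The function $t-1-\log t$ is nonnegative and decreases on $(0,1]$. By Markov's inequality, $\mathbb P(\Pi\le\theta^2)$ is at most the right side of (3.4).

After $k$ queries, both $x_j$ and $U^*x_j$ are orthogonal to $\mathcal D$ for all $j\le k$. Lemma 2.1(b) with $y=(I-\sigma\rho U^*)x_j$ gives $\|F(x_j)\|\ge\sqrt{1-\rho^2}\|\beta_k\|$. Together with (3.5), this proves (3.4). □

We can now prove the main result.

**Theorem 3.3.** *Let $\sigma\in\{1,-1,0\}$, $\kappa>1$, $\delta\in(0,1)$ and $0<\varepsilon\le e^{-2/\delta}$. Put*
$$K=\frac{\log(1/\varepsilon)}{\log(1/\rho_\sigma)}.$$
*For every $n$ there are a vector $b\ne0$ and a random matrix $A\in\mathcal A_\sigma$ such that every two-sided method satisfies*
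$$\mathbb P\Big(\|Ax_j-b\|\le\varepsilon\|b\|\ \text{ for some } j\le(1-\delta)K\Big)\le\frac{22K}{\delta n}.$$

*Proof.* We may assume that $K\ge1$ and $n>22K$, since otherwise the claim is trivial. Let $\Lambda=\log(1/\varepsilon)$, $\rho=\rho_\sigma$, $\ell=\lfloor1/\lambda\rfloor$ and $k=\lfloor(1-\delta)K\rfloor$. Since $\Lambda>2$, we have $J\le2.5K$ and $N-J-1\ge n/2-4K\ge0.3n$. Hence
$$\eta\le\frac{K(3+5\Lambda)}{0.3n}\le\frac{22K\Lambda}{n}.$$
Apply (3.4) with
$$\theta^2=\frac{\varepsilon^2}{(1-\rho^{2\ell+2})\rho^{2k}}\le\frac{e^{-2\delta\Lambda}}{1-e^{-2}}\le e^{1-2\delta\Lambda}.$$
The denominator in (3.4) is at least $2\delta\Lambda-2\ge\delta\Lambda$, which completes the proof. □

Let $\mathcal N_\sigma(n,\kappa,\varepsilon)$ be the least number of queries with which some two-sided method reaches relative residual $\varepsilon$, with probability at least $1/2$, for every $A\in\mathcal A_\sigma$ and every $b$.

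**Corollary 3.4.** *For all $n\ge1$, $\kappa>1$ and $0<\varepsilon\le e^{-4}$,*
$$\min\Big\{\frac K2,\frac n{180}\Big\}\le\mathcal N_\sigma(n,\kappa,\varepsilon)\le\min\Big\{\frac{\log(2/\varepsilon)}{\log(1/\rho_\sigma)}+2,\ n+1\Big\}.$$
*If $\varepsilon\to0$, $K\to\infty$ and $K/n\to0$, then $\mathcal N_\sigma/K\to1$.*

*Proof.* Querying a basis determines $A$, which gives the bound $n+1$. The other upper bound follows from the standard estimate $\|F(x_k)\|\le2\rho_\sigma^k\|b\|$; see [6]. For $\sigma=1$ it holds for the minimal residual form of CG. For $\sigma=-1$ it holds for CG on the normal equations, where $k$ is twice the number of iterations. For $\sigma=0$ it holds for the Picard iteration $x_{k+1}=x_k-F(x_k)$.

If $K\le n/90$, Theorem 3.3 with $\delta=1/2$ gives the lower bound $K/2$. Otherwise we decrease $\kappa$, which shrinks the class, until $K=n/90$. The last assertion follows from Theorem 3.3 with an arbitrarily small fixed $\delta$. □

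For derivative-free methods on $\mathcal A_0$, the exact rate persists until almost the whole matrix has been read.

**Theorem 3.5.** *Let $A=I-\rho U$, where $\rho\in(0,1)$ and $U$ is a uniformly distributed real orthogonal $n\times n$ matrix. Let $b=e_1$. For $k\le n-3$, every derivative-free method satisfies*
$$\mathbb E\|Ax_k-b\|\ge\sqrt{1-\rho^2}\ \frac{n-k-2}{n-2}\ \rho^k.$$

*Proof.* Use Algorithm 1 over $\mathbb R^n$, with $\ell=0$ and forward steps only. Put $f=C^{-1}\beta$ and $g=|\det C|\,\|f\|$. Initially $g=\rho^{n-1}$. Since $g$ is the norm of the adjugate of $C$ applied to $\beta$, we always have $g\le\rho^{m-1}\|\beta\|$.

Consider one step and put $d=C^{-1}v$. By (2.5) and Cramer's rule,
$$|\det C'|=|\det C|\,\frac{|1-w^Td|}{1-\gamma}.$$
Thus $C'$ is almost surely invertible. Let $t=w^Tf/(1-w^Td)$. The vector $f+td-tw$ is orthogonal to $w$, and (2.4) shows that $C'$ maps it to $\beta'$. It therefore equals $f'$, and
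$$g'=\frac{|\det C|}{1-\gamma}\,\big\|(I-ww^T)\big[(1-w^Td)f+(w^Tf)d\big]\big\|.$$

Write the component of $d$ orthogonal to $f$ as $au$, where $a\ge0$ and $u\in\mathcal R\cap f^\perp$ is a unit vector. Put $w^Tu=s\cos\varphi$ and $w^Tf=\|f\|s\sin\varphi$. Then
$$\begin{aligned}(1-\gamma)^2(g'/g)^2&=(1-as\cos\varphi)^2+(a^2-1)s^2\sin^2\varphi\\&=(\cos\varphi-as)^2+(1-s^2)\sin^2\varphi\\&\ge(1-s^2)\,|e^{i\varphi}-as|^2.\end{aligned}$$
The angle $\varphi$ is uniform and independent of $s$, so $\mathbb E\log|e^{i\varphi}-as|\ge0$. The variable $1-s^2$ has the law $\mathrm{Beta}(\frac{m-2}2,1)$, so its expected logarithm is $-2/(m-2)$. Finally, $\mathbb E\log(1-\gamma)\le0$ because $\mathbb E\gamma=0$. Hence
$$\mathbb E\log g'\ge\log g-\frac1{m-2}.$$
Summing over $m=n,\dots,n-k+1$ gives
$$\mathbb E\log\|\beta_k\|\ge k\log\rho-\log\frac{n-2}{n-k-2}.$$
Lemma 2.1(b) and Jensen's inequality complete the proof. □

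A linear problem is solved after $n+1$ queries. To obtain a bound that never expires, we place a fresh linear problem near the solution of each preceding one. Nesting of this kind goes back to Nemirovsky and Yudin [12].

Let $q=(\kappa-1)/(\kappa+1)$. Let $\mathcal F_0$ be the class of maps $F=I-T$ on $\mathbb R^n$ in which $T$ is $q$-Lipschitz. These maps are $(1-q)$-strongly monotone and $(1+q)$-Lipschitz. Let $\mathcal F_1$ consist of the gradients in $\mathcal F_0$. Up to scaling, these are the gradients of smooth strongly convex functions with condition number at most $\kappa$.

**Theorem 3.6.** *There is an absolute constant $c_0$ with the following property. Let $\sigma\in\{0,1\}$, $\kappa\ge2$, $0<\delta\le1/2$ and $n\ge12/\delta^2$. For every derivative-free method there is a map $F\in\mathcal F_\sigma$, with zero $x^*$, such that almost surely*
$$\liminf_{t\to\infty}\|x_t-x^*\|^{1/t}\ge\rho_\sigma^{\,1+7\delta}\exp\Big(-\frac{c_0\log(\kappa/\delta)}{\delta^2n}\Big).$$

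*Proof.* *The linear stages.* Take $\rho=\rho_\sigma^{1+\delta}$, $\ell=0$ and $k=\lfloor\delta^2n/12\rfloor$. Apply (3.4) with $\theta=e^{-1-\delta k\lambda}$. The denominator there is at least $1+2\delta k\lambda$, and $N-2k-1\ge n/4$. Hence the probability of reaching the relative residual
$$\varepsilon_0=e^{-1}\kappa^{-1/2}\rho^{(1+\delta)k}$$
within $k$ queries is at most $12k/(\delta n)\le\delta$. Here we used $1-\rho^2\ge1/\kappa$.

Let $M_0,M_1,\dots$ be independent copies of $I-A/(1+\sigma\rho^2)$, and put $\omega=\delta/\kappa$. Then
$$(1+\omega)\|M_i\|\le q. \tag{3.6}$$
To see this, write $\lambda_\sigma=\log(1/\rho_\sigma)$. For $\sigma=0$, the ratio $q/\|M_i\|$ equals $e^{\delta\lambda_0}$. For $\sigma=1$, it is at least $\cosh((1+\delta)\lambda_1)/\cosh\lambda_1\ge1+\delta\lambda_1\tanh\lambda_1$. Both quantities are at least $1+2\delta/\kappa$.

*The transitions.* Section 5.1 provides a smooth function $\chi:\mathbb R\to[0,1]$ and a number $\Gamma\ge2$, with $\log\Gamma=O(\log(\kappa/\delta))$, such that
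$$\chi=1\text{ on }(-\infty,0],\quad \chi=0\text{ on }[\log\Gamma,\infty),\quad 3(|\chi'|+|\chi''|)\le1-\chi+\omega. \tag{3.7}$$
Define
$$\Phi_i^\pm(y)=\begin{cases}\chi(\pm\log\|y\|)M_iy,&\sigma=0,\\[2pt] \nabla\big[\tfrac12\chi(\pm\log\|y\|)\langle M_iy,y\rangle\big],&\sigma=1.\end{cases}$$
By the product rule, the Jacobian differs from $\chi M_i$ by at most $3\|M_i\|(|\chi'|+|\chi''|)$ in norm. So $\Phi_i^\pm$ is $q$-Lipschitz by (3.6) and (3.7). Each of its values can be computed from the single product $M_iy$.

*The nonlinear map.* Set
$$\tau=\frac{\varepsilon_0}{8\kappa\Gamma^2},\qquad s_i=\tau^i,\qquad R_i=2\kappa s_i,\qquad r_i=\Gamma^2R_{i+1}=\frac{\varepsilon_0s_i}4.$$
Define centres by $a_0=0$ and
$$(I-M_i)(a_{i+1}-a_i)=(s_i-s_{i+1})e_1. \tag{3.8}$$
Then $\|a_{i+1}-a_i\|\le\kappa s_i$, so $B(a_{i+1},r_i)\subset B(a_i,R_i)$. The closed balls $B_i=B(a_i,\Gamma R_i)$ decrease to a point $x^*$. On $B_i\setminus B_{i+1}$ put
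$$T(x)=\begin{cases}a_i+s_ie_1+R_i\Phi_i^+\big((x-a_i)/R_i\big),&\|x-a_{i+1}\|\ge r_i,\\[2pt] a_{i+1}+s_{i+1}e_1+r_i\Phi_i^-\big((x-a_{i+1})/r_i\big),&\|x-a_{i+1}\|<r_i.\end{cases} \tag{3.9}$$
Put $T=e_1$ outside $B_0$, and $T(x^*)=x^*$.

The two formulas agree on $\|x-a_{i+1}\|=r_i$ by (3.8). On the boundary of $B_i$, the values from both sides equal $a_i+s_ie_1$. Thus $T$ is continuous and piecewise $q$-Lipschitz, hence $q$-Lipschitz. For $\sigma=1$ its Jacobian is symmetric almost everywhere. Therefore $F=I-T\in\mathcal F_\sigma$ and $F(x^*)=0$.

*The duration of a stage.* Let $t_i$ be the first index $t$ with $\|x_t-a_{i+1}\|<r_i$, and let $t_{-1}=0$. Condition on the seed and on $M_0,\dots,M_{i-1}$. These determine $t_{i-1}$ and $x_{t_{i-1}}$.

Until time $t_i$, every answer inside $B_i$ is given by the first formula of (3.9), and every answer outside $B_i$ is already determined. So the run can be simulated with one product by $M_i$ per query. By (3.8), the vector $x_{t_i}-a_i$ solves $(I-M_i)y=(s_i-s_{i+1})e_1$ with relative residual at most $2r_i/(s_i-s_{i+1})\le\varepsilon_0$. Hence $t_i\ge t_{i-1}+k$ with conditional probability at least $1-\delta$.

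The strong law for bounded martingale differences now gives $\liminf t_i/i\ge(1-\delta)k$ almost surely. For $t<t_i$ we have
$$\|x_t-x^*\|\ge r_i-\Gamma R_{i+1}\ge r_i/2\ge\tau^{i+1}.$$
Hence the lower limit in the theorem is at least $\tau^{1/((1-\delta)k)}$. This gives the stated bound, since $(1+\delta)^2/(1-\delta)\le1+7\delta$ and $k\ge\delta^2n/24$. By Fubini's theorem, some fixed sequence $(M_i)$ has this property for almost every seed. □

We finally turn to convex constraints, without strong monotonicity.

**Theorem 3.7.** *There is an absolute constant $c>0$ with the following property. Let $n\ge1/c$, $L,R>0$ and $0<\varepsilon\le cLR$. Let $\Omega$ be the half-space of vectors with nonnegative last coordinate. For every derivative-free method there is a monotone $L$-Lipschitz map $F$, with a zero in $\Omega$ of norm at most $R$, such that the following holds with probability at least $2/3$. None of the first*
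$$c\min\{n,(LR/\varepsilon)^2\}$$
*queries satisfies both $x\in\Omega$ and $\|F(x)\|\le\varepsilon$.*

*Proof.* By scaling, take $L=4$ and $R=1$. Let $1\le j\le n/40$ be an integer, and put $\rho=e^{-1/j}$ and $\mu=1-\rho\ge1/(2j)$. Use (2.1) in dimension $n-1$, with $\sigma=0$ and $\ell=j$. Rescale $b$ so that $\|b\|=\mu$. Then $\bar u=A^{-1}b$ has norm at most 1, and (3.5) gives $\|\beta_0\|^2\ge1/(5j)$.

Consider any $j$ adaptive queries to $A$, and let $d\le1$ be the distance from $\bar u$ to their span. Continue with $j$ more queries $v_i=\beta_i/\|\beta_i\|$, for $j\le i<2j$. These vectors are orthonormal and orthogonal to the first $j$ queries. Hence $d^2\ge\sum_i|v_i^*\bar u|^2$.

After $i$ queries, the function $\zeta\mapsto v_i^*(I-\rho V-\zeta\rho U')^{-1}b$ is holomorphic on the closed unit disc and equals $\|\beta_i\|$ at zero. By Remark (Rii) and subharmonicity, $\mathbb E\log|v_i^*\bar u|\ge\mathbb E\log\|\beta_i\|$. In (3.3) we have $i\le2j$, $J\le5j$ and $N\ge19j$, so $\eta\le2$. The arithmetic-geometric mean inequality gives
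$$\mathbb E\log d^2\ge\log j-\log(5j)-4-2>-8.$$
By Markov's inequality, $d>r:=e^{-12}$ with probability at least $2/3$.

For $(u,t)\in\mathbb R^{n-1}\times\mathbb R$ define
$$F(u,t)=\big(Au-b,\ t+2\sqrt\mu\,\min\{\|u-\bar u\|,r\}\big).$$
This map is 4-Lipschitz and vanishes at $(\bar u,0)\in\Omega$. It is monotone, because
$$\langle F(u,t)-F(u',t'),(u-u',t-t')\rangle\ge\big(\sqrt\mu\,\|u-u'\|-|t-t'|\big)^2.$$
Simulate the method with the last component replaced by $t+2\sqrt\mu\,r$. This uses only queries to $A$. On the event $d>r$, the simulation agrees with the true run for $j$ queries. Every feasible query then has $\|F\|\ge2\sqrt\mu\,r>r/\sqrt j$. It remains to take $j=\lfloor\min\{n/40,r^2/\varepsilon^2\}\rfloor$ and to fix $U$ by averaging. □

# 4 Comparison with Known Methods

Table 1 lists the leading terms for linear equations as $\kappa\to\infty$ and $\varepsilon\to0$, with $\Lambda=\log(1/\varepsilon)$.

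Table 1: Number of products needed by randomized methods

| Matrices | Upper bound | Lower bound in [4], $n\gg\kappa^6$ | Theorem 3.3, $n\gg K$ |
|---|---|---|---|
| Symmetric positive definite | $\frac12\sqrt\kappa\,\Lambda$ (CG) | $\frac14\sqrt\kappa\,\Lambda$ | $\frac12\sqrt\kappa\,\Lambda$ |
| Condition number $\kappa$, transposes allowed | $\kappa\Lambda$ (CG on the normal equations) | $\frac14\kappa\Lambda$ | $\kappa\Lambda$ |

The second row follows because the matrices in $\mathcal A_{-1}$ have condition number at most $\kappa$, while the upper bound holds for all matrices with that condition number.

For nonlinear contractions, the Picard iteration has R-linear rate $\rho_0$. By Theorem 3.6, its exponent is asymptotically optimal when $n/(\kappa\log\kappa)\to\infty$. For gradients with large $\kappa$ and $n/(\sqrt\kappa\log\kappa)\to\infty$, the exponent is within a factor $2+o(1)$ of that of the triple momentum method [17], whose rate is $1-1/\sqrt\kappa$.

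For any $n\ge48$ we may take $\delta=1/2$ and replace $\kappa$ by $\min\{\kappa,n\}$ or $\min\{\kappa,n^2\}$. Asymptotically, each digit of accuracy then costs at least a constant times
$$\min\{\kappa,\ n/\log n\}\ \text{ on }\mathcal F_0,\qquad \min\{\sqrt\kappa,\ n/\log n\}\ \text{ on }\mathcal F_1.$$
The inscribed ellipsoid method [8] needs $O(n)$ evaluations per digit. So these bounds are tight up to a factor $O(\log n)$.

For (1.1), consider the projection method with trial point $z_k=x_k-F(x_k)/(2L)$. Here $\langle F(z_k),x_k-z_k\rangle\ge\|F(x_k)\|^2/(4L)$ and $\|F(z_k)\|\le\frac32\|F(x_k)\|$. Projecting onto the separating hyperplane and then onto $\Omega$ gives
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\frac{\|F(x_k)\|^2}{36L^2}.$$
Thus $O((LR/\varepsilon)^2)$ evaluations suffice. Theorem 3.7 shows that no choice of directions, including those of [1, 10, 19], improves this order when $n\ge(LR/\varepsilon)^2$.

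# 5 Conclusions

For three classes of strongly monotone linear equations, we determined the randomized query complexity at small tolerance, up to a constant factor, in every dimension. When the number of queries is small compared with the dimension, the Hestenes-Stiefel methods and the Picard iteration also attain the optimal leading constants. The same construction gives lower bounds for nonlinear equations in fixed dimension and for convex constraints.

Three points remain unsettled:

- the leading constants for $\mathcal A_1$ and $\mathcal A_{-1}$ when $K$ is comparable to $n$;
- the factor 2 for nonlinear gradients;
- the factor $\log n$ in the nonlinear bounds.

## 5.1 Appendix

We construct the function in (3.7). Fix a smooth $\phi:\mathbb R\to[0,1]$ with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$. Fix a smooth $\psi:\mathbb R\to(0,1]$ with $\psi(t)=e^t$ for $t\le-1$ and $\psi=1$ on $[0,\infty)$. Then $|\psi'|+|\psi''|$ is at most a constant multiple of $\psi$. For $H\ge1$ and $a=2+\log(1/\omega)$, put
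$$\chi(t)=1-\phi(t/H)\,\psi(t/H-a),\qquad \Gamma=e^{Ha}.$$
For $t\ge H$ we have $|\chi'|+|\chi''|\le c_1(1-\chi)/H$. For $0\le t\le H$ we have $\psi(t/H-a)\le\omega$, so $|\chi'|+|\chi''|\le c_1\omega/H$. Here $c_1\ge1$ is an absolute constant. The choice $H=3c_1$ gives (3.7).
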